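\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lg}{\mathcal{L}}
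\newcommand{\up}{\overline{y}}
\newcommand{\lo}{\underline{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{Tr}

\begin{document}

\title[Risk-sensitive relative value iteration]
{On the relative value iteration for risk-sensitive control and games
under a two-tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the multiplicative relative value iteration (RVI) for risk-sensitive
control problems and zero-sum games. The models are Markov chains on a Polish space
with a minorization, and nondegenerate diffusions controlled through the drift.
To a positive solution of the dynamic programming equation we attach two first
passage tails: a tail $\delta$ which involves all strategies, and a tail $\pi$ which
involves only one optimal strategy of the minimizer.
Suppose that $\delta\to0$ and that $\pi$ is integrable against an explicit
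subexponential weight built from $\delta$.
We prove that the RVI then converges from every nontrivial nonnegative initial
condition dominated by a multiple of that solution, almost everywhere for chains,
and locally uniformly for diffusions with a positive eigenvalue.
Blanket stability and near-monotonicity are not assumed, and the underlying value
iteration may tend to zero.
If $\delta(t)=O(t^{-\beta})$ and $\pi(t)=O(\E^{-t^\gamma})$ with $0<\beta<1$, the
condition holds when $\beta+\gamma>1$. In discrete time this threshold is exact.
\end{abstract}

\maketitle

\section{Introduction}

An ergodic risk-sensitive problem asks for the best exponential growth rate of an
expected multiplicative cost. Its dynamic programming equation is an eigenvalue
problem for a monotone, positively homogeneous operator, and the relative value
iteration (RVI) is the power method for this operator.
Its convergence has been studied on finite state spaces \cite{BHP,CM,APS}, on
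countable ones \cite{BM}, and on Borel spaces under drift conditions imposed on all
actions \cite{SOS,BR}.
Arapostathis and Borkar \cite{AB} treat chains with a positive density on a compact
space, and diffusions on $\Rd$. For diffusions they obtain two results.
If the ground state diffusion is positive recurrent under one optimal control, there
is convergence from initial conditions comparable to the ground state $\Psi$
\cite[Theorem~3.2]{AB}. Under blanket exponential ergodicity, convergence is global
\cite[Theorem~3.4]{AB}.
Hmedi, Arapostathis and Pang \cite{HAP} replace the blanket hypothesis by
near-monotonicity and a structural inequality between the cost and $\Psi$.
Anugu and Pang \cite{AP} keep a blanket hypothesis and prove an exponential rate for
a modified scheme.

The results in \cite{AB,HAP} are proved by showing that the value iteration (VI),
which is normalized by the unknown eigenvalue, has a positive limit.
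But this limit can be zero, even from the initial condition $1$ and with an
exponentially ergodic ground state diffusion (Example~\ref{Ex}).
Here we prove global convergence of the RVI under a condition which allows the VI to
vanish. The condition balances two tails, both computed after the ground state
transformation. The first, $\delta(t)$, is the fraction of the weight that the
minimizer can keep from returning to a fixed set by time $t$.
The second, $\pi(t)$, is the tail of the return time when the minimizer uses one fixed
optimal strategy. For diffusions the condition reads
\begin{equation}\label{E-intro}
\delta(t)\to0\,,\qquad
\int_0^\infty \pi(t)\,\exp\Bigl(\kappa\int_0^t\delta(s)\,\D s\Bigr)\,\D t<\infty\,,
\end{equation}
where $\kappa$ depends only on the data in a fixed ball.
The main results are Theorems~\ref{T2.1} and~\ref{T3.2}. They assume that a positive
eigenfunction exists, together with a minorization for chains and local ellipticity
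for diffusions. They have the following features.
\begin{itemize}
\item
If $\pi$ decays exponentially, $\delta$ may tend to zero arbitrarily slowly.
So the blanket hypothesis can be replaced by a Lyapunov inequality for a single optimal
strategy, plus the strict monotonicity on the right which \cite{AB} uses for
uniqueness of $\Psi$ (Theorem~\ref{T3.3}).
No growth conditions on the coefficients are needed.
\item
Concavity of the Bellman operator is not used, so the theorems cover zero-sum games
and maximization problems. We are not aware of an earlier convergence theorem for the
RVI in risk-sensitive differential games on $\Rd$.
\item
If $\delta(t)=O(t^{-\beta})$ and $\pi(t)=O(\E^{-t^\gamma})$, with $0<\beta<1$ and
$\beta+\gamma>1$, the error for diffusions is $O(t^{-\beta})$ on compact sets.
For chains the same rate holds at states whose own tails obey these bounds.
For chains this rate cannot be improved, and the RVI can diverge whenever
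$\beta+\gamma\le1$ (Theorem~\ref{T2.2}). We do not prove sharpness for diffusions.
\end{itemize}
Section~\ref{S3.5} shows that our hypotheses hold under the assumptions of
\cite[Theorem~3.4]{AB}, and also under the structural inequality of
\cite[Remark~3.3]{AB} together with suitable growth conditions.
We do not recover the exponential rate of \cite{AP}.

The proof compares the iterate on a fixed set with its supremum over all later times.
Without controls, convergence of the RVI is a strong ratio limit property
\cite{Orey}, and positivity of the limit of the VI corresponds to positive
criticality \cite{Pin}. From the linear theory we borrow the splitting technique of
Nummelin \cite{Num} and, for Theorem~\ref{T2.2}, the sparse long excursions of Dyson's
counterexample (see \cite{Chung}).
Throughout, $C$ denotes a finite constant which may change from line to line.

\section{Results in Discrete Time}

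Let $\cS$ be a Polish space, and let $\UU$ and $\WW$ be compact metric action spaces
for the minimizer and the maximizer. The cost $c(x,u,w)$ and the transition
probabilities $P(A\,|\,x,u,w)$ are Borel in $x$ and continuous in $(u,w)$, for each
Borel set $A$. For Borel $f\colon\cS\to[0,\infty]$ put
\begin{equation*}
\cT f(x)\df\min_{u\in\UU}\,\sup_{w\in\WW}\,
\E^{c(x,u,w)}\int_\cS f(y)\,P(\D y\,|\,x,u,w)\,.
\end{equation*}
By the usual selection theorems, $\cT f$ is Borel and the minimum has a Borel selector.
A control problem is the case where $\WW$ is a singleton.

\begin{assumption}\label{A2.1}
There are a Borel function $\Psi\colon\cS\to(0,\infty)$ and $\Lambda>0$ with
$\cT\Psi=\Lambda\Psi$. There are a Borel function $s_0\ge0$ and a probability measure
$\nu_0$ with $\nu_0(s_0)>0$ such that
\begin{equation*}
\E^{c(x,u,w)}P(\D y\,|\,x,u,w)\ge s_0(x)\,\nu_0(\D y)\qquad\forall\,(x,u,w)\,.
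\end{equation*}
\end{assumption}

Given $J_0=V_0\ge0$ and $x_0\in\cS$, the VI and the RVI are
\begin{equation*}
J_{n+1}=\frac{\cT J_n}{\Lambda}\,,\qquad V_{n+1}=\frac{\cT V_n}{V_n(x_0)}\,.
\end{equation*}
By homogeneity, $V_n=\Lambda J_n/J_{n-1}(x_0)$ for $n\ge1$.

Fix a selector $v^*$ from the minimizer in $\cT\Psi$, and a finite Borel function
$\cV\ge\Psi$. The basic choice is $\cV=\Psi$. A larger $\cV$ admits more initial
conditions. Define
\begin{gather*}
\nu(\D y)\df\frac{\Psi(y)\nu_0(\D y)}{\nu_0(\Psi)}\,,\qquad
s\df\frac{\nu_0(\Psi)\,s_0}{\Lambda\Psi}\,,\\
Q_{u,w}(x,\D y)\df
\frac{\E^{c(x,u,w)}P(\D y\,|\,x,u,w)\Psi(y)}{\Lambda\Psi(x)}-s(x)\nu(\D y)\ge0\,.
\end{gather*}
Let $Rf\df\min_u\sup_wQ_{u,w}f$ and $R^*f\df\sup_wQ_{v^*,w}f$.
Both operators are monotone and positively homogeneous, $R^*$ is subadditive,
$R\le R^*$, and $R1=R^*1=1-s$. Put
\begin{equation*}
q_0\df0\,,\quad q_{n+1}\df s+Rq_n\,,\qquad
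p_0\df\cV/\Psi\,,\quad p_{n+1}\df R^*p_n\,.
\end{equation*}
Then $q_n\le q_{n+1}\le1$. The two tails and the weight are
\begin{equation}\label{E-tails}
\delta_n\df1-\nu(q_n)\,,\qquad \pi_n\df\nu(p_n)\,,\qquad
\omega_n\df\prod_{k=1}^n(1-\delta_k)^{-1}\,.
\end{equation}
Note that $\delta_1=1-\nu(s)<1$. Our hypothesis is
\begin{equation}\label{E-T}
\delta_n\to0\,,\qquad \sum_{n\ge0}\pi_n\,\omega_n<\infty\,.
\end{equation}
For rates we ask in addition that, for some $\beta>0$,
\begin{equation}\label{E-Tb}
\delta_n=O(n^{-\beta})\,,\qquad \sum_{n\ge0}n^{1\vee\beta}\,\pi_n\,\omega_n<\infty\,.
\end{equation}
A state $x$ is called \emph{regular} if \eqref{E-T} holds with $1-q_n(x)$ and $p_n(x)$
in place of $\delta_n$ and $\pi_n$, the weight $\omega_n$ being unchanged.
It is \emph{$\beta$-regular} if the same is also true of \eqref{E-Tb}.
Under \eqref{E-T}, $\nu_0$-almost every state is regular.

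\begin{theorem}\label{T2.1}
Grant Assumption~\ref{A2.1} and \eqref{E-T}. Let $0\le V_0\le C\cV$ with
$\nu_0(V_0)>0$, and let $x_0$ be a regular state with $s_0(x_0)V_0(x_0)>0$. Then
\begin{equation*}
V_n(x)\xrightarrow[n\to\infty]{}\Lambda\,\frac{\Psi(x)}{\Psi(x_0)}
\qquad\text{for every regular }x\,.
\end{equation*}
If \eqref{E-Tb} holds and $x$, $x_0$ are $\beta$-regular, the error is $O(n^{-\beta})$.
\end{theorem}

In the compact model of \cite[Section~2]{AB} we may take $\inf s>0$ and $\cV=\Psi$.
Then $1-q_n$ and $p_n$ are at most $(1-\inf s)^n$, so the theorem applies at every state.

The main step is a lemma on sequences, which also serves in continuous time.
One should think of $\lo_n$ and $\up_n$ as lower and upper bounds for the $n$-th
iterate, divided by $\Psi$, on a fixed set.

\begin{lemma}\label{L2.1}
Let $1>\delta_1\ge\delta_2\ge\dotsb$ and $\pi_n\ge0$ satisfy \eqref{E-T}, with
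$\omega_n$ as in \eqref{E-tails}. Suppose that the numbers $0<\lo_n\le\up_n<\infty$,
$n\ge1$, have the following properties.
\begin{enumerate}
\item[\textup{(L)}]
$\lo_{n+1}\ge(1-\delta_k)\min_{n-k<j\le n}\lo_j$ for $1\le k\le n$.
\item[\textup{(H)}]
For each $\ell\ge2$ there are $\eta_\ell\in(0,1]$ and $C_\ell$ such that, if $k\ge1$,
$n\ge\ell+k+2$, and $\lo_j\ge m\ge0$ for $n-\ell-k-1\le j\le n$, then
\begin{equation*}
\lo_n\ge(1-C_\ell\delta_k)\,m+\eta_\ell\,(\up_{n-i}-m)\,,\qquad 2\le i\le\ell\,.
\end{equation*}
\item[\textup{(U)}]
There is a constant $C$ such that, if $0=G_0\le G_1\le\dotsb\le G_{n-1}$ and
$\up_{n-k}\le A+G_k$ for $0\le k<n$, then
\begin{equation*}
\up_{n+1}\le A+C\sum_{k=1}^{n-1}\pi_k\,(G_k-G_{k-1})+C\pi_n\,.
\end{equation*}
\end{enumerate}
Then $M_n\df\sup_{j\ge n}\up_j$ is finite. Put $M_n\df M_1+1$ and $\eps_n\df1$ for
$n\le0$, and
\begin{equation*}
\eps_n\df\sup_{j\ge n}\,\bigl(1-\lo_j/M_{j-2}\bigr)\,,\qquad n\ge1\,.
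\end{equation*}
Then $\eps_n\downarrow0$, and for all $n,k\ge1$,
\begin{equation}\label{EL2.1A}
\frac1{M_n}\le C\omega_n\,,\qquad
0\le\frac{M_{n-k}}{M_n}-1\le C\omega_k\,(1\wedge k\eps_{n-k})\,.
\end{equation}
Under \eqref{E-Tb}, we have $\eps_n=O(n^{-\beta})$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound on the future.}
Let $n$, $A$, $G$ be as in (U), and put $A_i\df\max\{A,\up_{n+1},\dotsc,\up_{n+i}\}$.
Apply (U) at time $n+i$, with the level $A_i$ and the sequence $k\mapsto G_{(k-i)^+}$.
This gives
\begin{equation*}
A_{i+1}\le A_i+C\sum_{k=1}^{n-1}\pi_{k+i}\,(G_k-G_{k-1})+C\pi_{n+i}\,.
\end{equation*}
Summing over $i\ge0$, we obtain
\begin{equation*}
M_n\le A+C\sum_{k\ge1}\pi_k\,G_{k\wedge(n-1)}+C\sum_{k\ge n}\pi_k\,.
\end{equation*}
The case $n=1$ shows that $M_1<\infty$. For $n>\ell\ge1$, choose
$A=\max_{0\le k<\ell}\up_{n-k}$, with $G_k=0$ for $k<\ell$ and $G_k=M_{n-k}-A$ for
$\ell\le k<n$. By the definition of $M_j$ for $j\le0$, the last display becomes
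\begin{equation}\label{EL2.1B}
M_n\le A+C\sum_{k\ge\ell}\pi_k\,(M_{n-k}-A)\,,\qquad
A=\max_{0\le k<\ell}\up_{n-k}\,.
\end{equation}

\emph{Step 2: a bound on the past.}
Induction in (L) gives $\min_{j\le i\le j+k}\lo_i\ge\lo_j/\omega_k$.
In particular $M_n\ge\lo_{n+1}\ge\lo_1/\omega_n$.
We claim that $M_{n-k}\le C\omega_kM_n$.
If $n-k\le2$, then
$M_{n-k}\le M_0\le C\lo_2\le C\omega_k\lo_{k+2}\le C\omega_kM_n$.
If $n-k\ge3$, then (H) with $m=0$ gives, for $n-k\le j<n$,
\begin{equation*}
\up_j\le C\lo_{j+2}\le C\omega_{n-j}\,\lo_{n+2}\le C\omega_kM_n\,,
\end{equation*}
and the claim follows.
Next, for $j\ge1$ we have $M_{j+1}\ge\lo_{j+2}\ge(1-\eps_j)M_j$.
Hence $M_{n-k}-M_n\le(1\wedge k\eps_{n-k})M_{n-k}$, which is trivial when $n-k\le0$.
Together with the claim, this proves \eqref{EL2.1A}.

\emph{Step 3: contraction.}
Let $n,\ell\ge1$, $L\ge\ell+2$, and $j\ge n+2L$.
Since $M$ is nonincreasing,
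\begin{equation*}
\lo_i\ge(1-\eps_n)M_{i-2}\ge m\df(1-\eps_n)M_{j-2}\,,\qquad n\le i\le j\,.
\end{equation*}
Let $A\df\max_{2\le i\le\ell+1}\up_{j-i}$, so that $A\ge m$.
By (H), with $\ell+1$ in place of $\ell$ and $k=L$,
\begin{equation}\label{EL2.1C}
1-\frac{\lo_j}{M_{j-2}}\le(1-\eta)\,\eps_n+\eta\Bigl(1-\frac{A}{M_{j-2}}\Bigr)
+C_{\ell+1}\delta_L\,,\qquad\eta\df\eta_{\ell+1}\,.
\end{equation}
By \eqref{EL2.1A} and $A\ge m$, the ratio $(M_{j-2-k}-A)/M_{j-2}$ is at most
$C\omega_k(1\wedge k\eps_n)$ for $1\le k\le L$, and at most $C\omega_k$ for $k>L$.
We insert these bounds in \eqref{EL2.1B} at time $j-2$, and use the result to estimate
$1-A/M_{j-2}$ in \eqref{EL2.1C}. Taking the supremum over $j$ yields
\begin{equation}\label{EL2.1D}
\eps_{n+2L}\le(1-\eta)\,\eps_n+\eta\,C\sum_{k\ge\ell}\pi_k\omega_k(1\wedge k\eps_n)
+C\sum_{k>L}\pi_k\omega_k+C_{\ell+1}\delta_L\,,
\end{equation}
with $C$ independent of $n$, $\ell$ and $L$.
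Let $n\to\infty$, and then $L\to\infty$. After dividing by $\eta$ we get
$\lim_n\eps_n\le C\sum_{k\ge\ell}\pi_k\omega_k$.
Since $\ell$ is arbitrary, $\eps_n\to0$.

Under \eqref{E-Tb}, fix $\ell$ so that $C\sum_{k\ge\ell}k\pi_k\omega_k\le\frac12$.
Then \eqref{EL2.1D} gives $\eps_{n+2L}\le(1-\frac\eta2)\eps_n+CL^{-\beta}$.
Choose $\xi\in(0,\frac13)$ with $\vartheta\df(1-\frac\eta2)(1-3\xi)^{-\beta}<1$.
For large $N$, take $L=\lceil\xi N\rceil$ and $n=N-2L\ge(1-3\xi)N$.
Then $N^\beta\eps_N\le\vartheta\,n^\beta\eps_n+C\xi^{-\beta}$, so $N^\beta\eps_N$ is
bounded, by induction.
\end{proof}

We record a consequence. If $a_k\ge0$ and $\sum_ka_k\omega_k<\infty$, then by
dominated convergence,
\begin{equation}\label{E-sum}
\sum_{k\ge0}a_k\,\omega_k\,\bigl(1\wedge(k+1)\eps_{n-k}\bigr)
\xrightarrow[n\to\infty]{}0\,.
\end{equation}
If also $\eps_n=O(n^{-\beta})$ and $\sum_kk^{1\vee\beta}a_k\omega_k<\infty$, this sum
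is $O(n^{-\beta})$, as one sees by splitting it at $k=n/2$.

\begin{proof}[Proof of Theorem~\ref{T2.1}]
Let $h_n\df J_n/\Psi$ and $y_n\df\nu(h_{n-1})$. Then $h_0\le C_0p_0$ for some $C_0$,
$0<y_1<\infty$, and
\begin{equation*}
h_n=y_ns+Rh_{n-1}\,,\qquad n\ge1\,.
\end{equation*}
We verify the hypotheses of Lemma~\ref{L2.1} for $\lo_n=\up_n=y_n$.
If $y_j\ge m\ge0$ for $n-k<j\le n$, then $h_{n-1}\ge mq_{k-1}$ by induction, and so
\begin{equation}\label{ET2.1A}
h_n\ge m\,q_k+(y_n-m)\,s\,.
\end{equation}
Integrating, we get $y_{n+1}-m\ge\nu(s)(y_n-m)-\delta_km$.
This gives $y_n>0$ and (L). By iteration it gives (H), with $\eta_\ell=\nu(s)^\ell$ and
$C_\ell=\ell$.

For the upper bound, consider the recursion $g_j=\xi_js+R^*g_{j-1}$.
Its output $g_n$ is a monotone, sublinear function of the data
$(g_0;\xi_1,\dotsc,\xi_n)$, and the data $(h_0;y_1,\dotsc,y_n)$ give $g_n\ge h_n$.
The data $\zeta_k\df(1;1,\dotsc,1,0,\dotsc,0)$, with $k$ zeros, give $(R^*)^k1$.
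This equals $1$ if $k=0$, and is always at most $p_k$.
The data $\zeta\df(p_0;0,\dotsc,0)$ give $p_n$.
With $A$ and $G$ as in (U), the data $(h_0;y_1,\dotsc,y_n)$ are dominated by
$A\zeta_0+\sum_{k=1}^{n-1}(G_k-G_{k-1})\zeta_k+C_0\zeta$. Hence
\begin{equation}\label{ET2.1B}
h_n\le A+\sum_{k=1}^{n-1}(G_k-G_{k-1})\,p_k+C_0\,p_n\,.
\end{equation}
Integration shows that all $y_n$ are finite and that (U) holds.

Now let $n'\df\lceil n/2\rceil$. Use \eqref{ET2.1A} with $k=n-n'$ and
$m=(1-\eps_{n'})M_n$, and \eqref{ET2.1B} with $A=M_n$ and $G_k=M_{n-k}-M_n$.
Since $M_0-M_n\ge1$, we obtain
\begin{equation*}
(1-\eps_{n'})\,q_{n-n'}(x)\le\frac{h_n(x)}{M_n}
\le1+C\sum_{k=1}^np_k(x)\Bigl(\frac{M_{n-k}}{M_n}-1\Bigr)\,.
\end{equation*}
By \eqref{EL2.1A} and \eqref{E-sum}, $h_n(x)/M_n\to1$ at regular states, and
$M_{n-1}/M_n\to1$. Under \eqref{E-Tb} the errors are $O(n^{-\beta})$ at
$\beta$-regular states. Finally, $0<h_n(x_0)<\infty$ for all $n$, and
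$V_n=\Lambda\Psi h_n/(\Psi(x_0)h_{n-1}(x_0))$.
\end{proof}

Let $0<\beta<1$. If $\delta_n=O(n^{-\beta})$, then $\omega_n\le\exp(Cn^{1-\beta})$.
If moreover $\pi_n=O(\E^{-n^\gamma})$ with $\beta+\gamma>1$, then \eqref{E-T} and
\eqref{E-Tb} hold. Both the threshold and the rate are exact.

\begin{theorem}\label{T2.2}
Let $0<\beta<1$. For each of the following statements there is a control problem on
$\{0,1,2,\dotsc\}$ for which it is true, with $x_0=0$ and $V_0=\Ind_{\{0\}}$.
The problem satisfies Assumption~\ref{A2.1} with $\nu_0$ the unit mass at $0$, and has
$\cV=\Psi$ and $\delta_n=O(n^{-\beta})$.
\begin{enumerate}
\item[\textup{(a)}] $\pi_n=O(\E^{-n^{1-\beta}})$, and $V_n(0)$ is unbounded.
\item[\textup{(b)}] $\pi_n=0$ for $n\ge2$, and $V_n(0)-\Lambda$ is not $o(n^{-\beta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c=0$, so that $\Psi=1$ and $\Lambda=1$. Let $\UU=\{2,3,\dotsc\}\cup\{\infty\}$,
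$d_u\df\frac14\wedge6u^{-\beta}$, and $d_\infty\df0$.
Let $\varrho_i\ge0$, $i\ge2$, satisfy $\sum_i(i+1)\varrho_i\le\frac14$.
From $i\ge1$ the chain moves to $i-1$. From $0$, under the action $u$, it stays put
with probability $\frac12$, moves to $i\ge2$ with probability
$\varrho_i+d_u\Ind_{\{i=u\}}$, and otherwise moves to $1$.
Take $s_0=\frac12\Ind_{\{0\}}+\Ind_{\{1\}}$ and $v^*\equiv\infty$.
Then $q_n(i)=1-p_n(i)=\Ind_{\{i\le n\}}$ for $i\ge1$, and so
\begin{equation*}
\pi_n=\sum_{i\ge n}\varrho_i\,,\qquad\delta_n=d_n+\pi_n\,,\qquad n\ge2\,.
\end{equation*}
Put $z_n\df J_n(0)$, and $z_n\df0$ for $n<0$. Then $V_n(0)=z_n/z_{n-1}$ and
\begin{equation*}
z_0=1\,,\qquad z_{n+1}=\min_{u\in\UU}\sum_{i\ge0}P(i\,|\,0,u)\,z_{n-i}\,.
\end{equation*}

Suppose that $1\le N'<N$, that $\varrho_i=0$ for $N'<i<N$, that $d_N=6N^{-\beta}$, and
that $\xi\df2N^{-\beta}$ satisfies $\xi(N'+1)\le\frac12$.
We have $\E^x\le1+\frac32x$ on $[0,\frac12]$, and $\sum_{i<N}(i+1)P(i\,|\,0,N)\le2$.
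Therefore
\begin{equation*}
\sum_{i<N}P(i\,|\,0,N)\,\E^{\xi(i+1)}\le1-d_N+3\xi=1\,.
\end{equation*}
Using the action $u=N$ and induction, we get $z_n\le\E^{-\xi n}$ for $0\le n\le N$.
Thus
\begin{equation}\label{ET2.2A}
z_N\le\exp(-2N^{1-\beta})\,.
\end{equation}

For (b), take $\varrho=0$. Then \eqref{ET2.2A} holds for all large $N$, which is
incompatible with $z_n/z_{n-1}=1+o(n^{-\beta})$.

For (a), let $\varrho_i=\exp(-i^{1-\beta})$ on a sequence $N_1<N_2<\dotsb$, and
$\varrho_i=0$ elsewhere. Put $N_0=1$. If the sequence grows fast enough, then
$\sum_i(i+1)\varrho_i\le\frac14$, $\pi_n\le2\exp(-n^{1-\beta})$ for $n\ge2$, and each
pair $(N',N)=(N_{r-1},N_r)$ meets the conditions above.
Since $z_{N+1}\ge\varrho_Nz_0$, \eqref{ET2.2A} gives
$V_{N_r+1}(0)\ge\exp(N_r^{1-\beta})$.
\end{proof}

\section{Results in Continuous Time}

We now consider a diffusion on $\Rd$ with drift $b(x,u,w)$, dispersion matrix
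$\sigma(x)$, and running cost $c(x,u,w)$, where $(u,w)\in\UU\times\WW$ as before.
With $a\df\sigma\sigma^{\mathsf T}$, let
\begin{equation*}
\Lg_{u,w}f\df\tfrac12\trace(a\nabla^2f)+\langle b(\cdot,u,w),\nabla f\rangle\,,\qquad
\cG f\df\min_{u\in\UU}\max_{w\in\WW}\,\bigl[\Lg_{u,w}f+c(\cdot,u,w)f\bigr]\,.
\end{equation*}
For a control problem we drop $w$ from the notation.
The open ball of radius $R$ about the origin is denoted by $B_R$.

\begin{assumption}\label{A3.1}
The functions $b$ and $c$ are continuous. The functions $b$, $c$ and $\sigma$ are
locally Lipschitz in $x$, uniformly in the actions, and $a(x)$ is positive definite for
each $x$. There are $\lambda_*\in\mathbb R$ and a positive $\Psi\in C^2(\Rd)$ with
$\cG\Psi=\lambda_*\Psi$ and $\Psi(0)=1$.
\end{assumption}

For the existence of such a pair see \cite{AB,ABS} for control problems, and \cite{BS}
for games.

\subsection{The ground state transformation and the two tails}

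Fix a measurable selector $v^*$ from the outer minimizer in $\cG\Psi$, and let $\cG^*$
be obtained from $\cG$ by setting $u=v^*(x)$. Define
\begin{equation*}
\cH f\df\Psi^{-1}(\cG-\lambda_*)(\Psi f)\,,\qquad
\cH^*f\df\Psi^{-1}(\cG^*-\lambda_*)(\Psi f)\,.
\end{equation*}
Both operators are positively homogeneous, $\cH^*$ is subadditive, $\cH\le\cH^*$, and
$\cH1=\cH^*1=0$.
Fix also a ball $B=B_R$ and a function $\cV\ge\Psi$, lying in
$\mathcal W^{2,r}_{\mathrm{loc}}(\Rd)$ for all $r<\infty$, such that
\begin{equation}\label{E-V}
\cG^*\cV\le\lambda_*\cV+C\,\Ind_B\quad\text{a.e.}
\end{equation}
The choice $\cV=\Psi$ is always allowed. Put $p_0\df\cV/\Psi$.

Each of $\cH$ and $\cH^*$ has the form $\frac12\trace(a\nabla^2f)+H(x,f,\nabla f)$, with
$H$ Lipschitz in $(f,\nabla f)$, locally uniformly in $x$.
So the difference $z$ of two solutions of $\partial_tf=\cH f$, or of
$\partial_tf=\cH^*f$, solves a linear parabolic equation. Its coefficients are locally
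bounded by constants which do not depend on the solutions.
We use the following standard facts \cite{KS,Lieb}.
\begin{enumerate}
\item[(P1)]
On smooth bounded cylinders, the Dirichlet problem with continuous data has a unique
strong solution, which is classical in the case of $\cH$. The comparison principle, the
strong maximum principle, and interior estimates hold.
\item[(P2)]
(Harnack's inequality.) Let $z\ge0$ on $(t_0,t_4]\times D$, with $D$ a domain.
Let $K\subset D$ be compact and $t_0<t_1\le t_2<t_3\le t_4$. Then
$\max_{[t_1,t_2]\times K}z\le C\min_{[t_3,t_4]\times K}z$.
The constant does not depend on $z$, and is invariant under time shifts.
\item[(P3)]
There is $\eta_0\in(0,1]$ such that, if $z\ge0$ on $[t,t+1]\times\bar B_{2R}$ and
$z(t,\cdot)\ge m\ge0$ on $\bar B_{2R}$, then $z\ge\eta_0m$ on $[t,t+1]\times\bar B$.
This follows by comparison with $m\,\E^{-C(s-t)}(1-|x|^2/4R^2)^2$.
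\end{enumerate}

Let $D$ be $\Rd$ or $\Rd\setminus\bar B$, and prescribe nonnegative, lower
semicontinuous data on the parabolic boundary of $(0,\infty)\times D$.
Solve the equation in $D\cap B_i$, with zero data on $\partial B_i$ and with continuous
data elsewhere which increase to the prescribed ones as $i\to\infty$.
These \emph{approximants} increase, and we call their limit the \emph{minimal solution}.
It is a solution whenever it is locally bounded.
Bounds on a minimal solution from above are always proved on its approximants, which
is why no growth conditions appear.

\begin{definition}
Let $q$ be the minimal solution of $\partial_tq=\cH q$ outside $\bar B$, with
$q(0,\cdot)=0$ and $q=1$ on $(0,\infty)\times\partial B$.
Let $p$ be the minimal solution of $\partial_tp=\cH^*p$ outside $\bar B$, with
$p(0,\cdot)=p_0$ and $p=0$ on $[0,\infty)\times\partial B$.
For $t>0$ set $q=1$ and $p=0$ on $\bar B$, and define
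\begin{equation*}
\delta(t)\df\max_{\bar B_{2R}}\,\bigl(1-q(t,\cdot)\bigr)\,,\qquad
\pi(t)\df\max_{\bar B_{2R}}\,p(t,\cdot)\,,\qquad
\omega(t)\df\exp\Bigl(\frac2{\eta_0}\int_0^t\delta(s)\,\D s\Bigr)\,.
\end{equation*}
\end{definition}

By comparison, $0<q\le1$ for $t>0$, $0\le p\le p_0$, $q$ is nondecreasing in $t$, and
$p$ is nonincreasing in $t$. For $|x|>2R$, apply (P2) to $1-q$ and to $p$ at the points
$(t,x)$ and $(t+1,2Rx/|x|)$. This gives, for each compact $K$,
\begin{equation}\label{E-K}
\max_K\,\bigl(1-q(t,\cdot)\bigr)\le C_K\,\delta(t)\,,\qquad
\max_K\,p(t,\cdot)\le C_K\,\pi(t)\,,\qquad t\ge1\,.
\end{equation}

\begin{remark}
Consider a control problem without explosion, and let $\tau$ be the hitting time of
$\bar B$. Then
\begin{equation*}
\Psi(x)\,q(t,x)=\inf_U\,\mathbb E^x_U\Bigl[
\E^{\int_0^\tau(c(X_s,U_s)-\lambda_*)\,\D s}\,\Psi(X_\tau)\,\Ind_{\{\tau<t\}}\Bigr]\,.
\end{equation*}
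If $\cV=\Psi$, then $p(t,x)$ is the probability that the ground state diffusion, whose
drift is $b(\cdot,v^*)+a\nabla\log\Psi$, survives outside $\bar B$ up to time $t$.
These formulas are not used below.
\end{remark}

Our hypothesis is \eqref{E-intro} with $\kappa=2/\eta_0$, that is,
\begin{equation}\label{E-C}
\delta(t)\to0\,,\qquad\int_0^\infty\pi(t)\,\omega(t)\,\D t<\infty\,.
\end{equation}
For rates we ask in addition that, for some $\beta>0$,
\begin{equation}\label{E-Cb}
\delta(t)=O(t^{-\beta})\,,\qquad
\int_0^\infty t^{1\vee\beta}\,\pi(t)\,\omega(t)\,\D t<\infty\,.
\end{equation}
An initial condition $\Phi_0$ is called \emph{admissible} if it is continuous, not
identically zero, and satisfies $0\le\Phi_0\le C\cV$.

\subsection{The value iteration}

The VI is the minimal solution of
\begin{equation}\label{E-VI}
\partial_t\overline\Phi=\cG\overline\Phi-\lambda_*\overline\Phi
\quad\text{in }(0,\infty)\times\Rd\,,\qquad\overline\Phi(0,\cdot)=\Phi_0\,.
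\end{equation}
For admissible $\Phi_0$ it is at most $C\E^{Ct}\cV$, by \eqref{E-V}, and it is positive
for $t>0$. In a control problem without explosion it is the finite horizon value
function used in \cite{AB}. Indeed, by It\^o's formula the approximants lie below the
value function. By It\^o's formula and Fatou's lemma, $\overline\Phi$ lies above the
cost of a selector from its own minimizer.

\begin{theorem}\label{T3.1}
Grant Assumption~\ref{A3.1} and \eqref{E-C}, and let $\Phi_0$ be admissible.
Then $\overline\Phi(t,\cdot)/\overline\Phi(t,0)\to\Psi$ as $t\to\infty$, uniformly on
compact sets. Under \eqref{E-Cb} the error is $O(t^{-\beta})$.
If $\delta$ is integrable, then $\overline\Phi(t,\cdot)$ itself converges to a positive
multiple of $\Psi$.
\end{theorem}

\begin{proof}
Restarting at time $1$, we may assume that $\Phi_0>0$.
The function $h\df\overline\Phi/\Psi$ is the minimal solution of $\partial_th=\cH h$,
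and $h(0,\cdot)\le C_0p_0$. For $n\ge1$, let $\lo_n$ and $\up_n$ be the minimum and the
maximum of $h$ on $[n-1,n]\times\bar B$. Put
\begin{equation*}
\pi_k\df\pi(k)\,,\qquad
\delta_k\df\frac{\delta(k)}{\delta(k)+\eta_0(1-\delta(k))}\,,\qquad k\ge1\,,
\end{equation*}
and $\pi_0\df0$. Then $\delta_k$ is nonincreasing, $\delta_1<1$, and
$\delta(k)\le\delta_k\le\delta(k)/\eta_0$.
For large $k$ we have $(1-\delta_k)^{-1}\le1+2\delta(k)/\eta_0$, so
$\omega_k\le C\omega(k)$. As $\pi$ is nonincreasing and $\omega(t+1)\le C\omega(t)$,
\eqref{E-C} implies \eqref{E-T}, and \eqref{E-Cb} implies \eqref{E-Tb}.
We verify the other hypotheses of Lemma~\ref{L2.1}.

Comparing $h$ with the approximants of $q$, we see that for $m\ge0$,
\begin{equation}\label{ET3.1A}
h\ge m\ \text{ on }[t_0,t_1]\times\bar B\quad\Longrightarrow\quad
h(t,\cdot)\ge m\,q(t-t_0,\cdot)\ \text{ for }t_0<t\le t_1\,.
\end{equation}

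\emph{Property} (H).
By \eqref{ET3.1A}, $z\df h-m(1-\delta(k))$ is nonnegative on
$[n-\ell-2,n]\times B_{2R}$. Nonnegative constants are solutions, so (P2) applies to
$z$, with the time intervals $[n-\ell-1,n-2]$ and $[n-1,n]$.
This gives (H) with $C_\ell=1$.

\emph{Property} (L).
Let $m\df\min_{n-k<j\le n}\lo_j$. We may assume that $m'\df\lo_{n+1}<m$.
By \eqref{ET3.1A}, $z\df h-m'(1-\delta(k))$ is nonnegative on
$[n,n+1]\times\bar B_{2R}$, and $z(n,\cdot)\ge(m-m')(1-\delta(k))$ on $\bar B_{2R}$.
So (P3) gives $m'\delta(k)\ge\eta_0(m-m')(1-\delta(k))$, that is,
$m'\ge(1-\delta_k)m$.

\emph{Property} (U).
Given $n$, $A$ and $G$, let $A'\df A\vee\up_{n+1}$.
Extend $p$ by $p(t,\cdot)=p_0$ for $t\le0$, and define outside $\bar B$
\begin{equation*}
Z(t,x)\df A'+\sum_{k=1}^{n-1}(G_k-G_{k-1})\,p(t-n+k,x)+C_0\,p(t,x)\,.
\end{equation*}
Since $\cH^*p_0\le0$ there and $\cH^*$ is sublinear, we have
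$\partial_tZ\ge\cH^*Z\ge\cH Z$ between consecutive integer times.
Also $Z(0,\cdot)\ge h(0,\cdot)$.
For $0\le k<n$ and $n-k-1\le t\le n-k$ we have $Z\ge A'+G_k\ge\up_{n-k}$, because
$p_0\ge1$. For $n\le t\le n+1$ we have $Z\ge\up_{n+1}$.
So the lower limits of $Z$ dominate $h$ on $\partial B$, corners included.
Comparing $Z$ with the approximants of $h$, one unit time interval after another, we
get $h\le Z$ up to time $n+1$. Therefore
\begin{equation}\label{ET3.1B}
h(t,x)\le A'+\sum_{k=1}^{n-1}(G_k-G_{k-1})\,p(k,x)+C_0\,p(n,x)
\quad\text{on }[n,n+1]\times\Rd\,.
\end{equation}
The same argument, stopped at time $n$, shows that at $t=n$ we may replace $A'$ by $A$.
Let $E\df\sum_{k=1}^{n-1}(G_k-G_{k-1})\pi_k+C_0\pi_n$.
Then $z\df A'+E-h$ is nonnegative on $[n,n+1]\times\bar B_{2R}$, and
$z(n,\cdot)\ge A'-A$ on $\bar B_{2R}$.
If $\up_{n+1}>A$, then (P3) gives $E\ge\eta_0(\up_{n+1}-A)$. This proves (U).

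Thus Lemma~\ref{L2.1} applies. Let $K$ be compact, $n\ge2$, $n'\df\lceil n/2\rceil$, and
$(t,x)\in[n,n+1]\times K$. Use \eqref{ET3.1A} with $t_0=n'$ and $m=(1-\eps_{n'})M_n$,
and \eqref{ET3.1B} with $A=M_n$ and $G_k=M_{n-k}-M_n$. In view of \eqref{E-K},
\begin{equation}\label{ET3.1C}
1-\eps_{n'}-C_K\,\delta(n-n')\le\frac{h(t,x)}{M_n}
\le1+C\,C_K\sum_{k=1}^n\pi_k\Bigl(\frac{M_{n-k}}{M_n}-1\Bigr)\,.
\end{equation}
By \eqref{EL2.1A} and \eqref{E-sum}, both bounds tend to $1$, at the rate
$O(n^{-\beta})$ under \eqref{E-Cb}. This proves the first two assertions.
If $\delta$ is integrable, then $\omega_n$ is bounded, and $M_n$ decreases to a
positive limit by \eqref{EL2.1A}.
\end{proof}

\subsection{The relative value iteration}

The RVI of \cite{AB} is
\begin{equation}\label{E-RVI}
\partial_t\Phi(t,x)=\cG\Phi(t,x)-\Phi(t,0)\,\Phi(t,x)\,,\qquad\Phi(0,\cdot)=\Phi_0\,.
\end{equation}
As in \cite{AB}, we work with the solution which is proportional to the VI at each
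time. Differentiation and the homogeneity of $\cG$ show that it is
\begin{equation}\label{E-N}
\Phi(t,x)=\frac{\overline\Phi(t,x)}{\cN(t)}\,,\qquad
\cN(t)\df\E^{-\lambda_*t}+\int_0^t\E^{-\lambda_*(t-s)}\,\overline\Phi(s,0)\,\D s\,.
\end{equation}
The desired limit is $\lambda_*\Psi$, so we need $\lambda_*>0$. This can be arranged by
adding a constant to $c$, which changes none of $\Psi$, $\delta$, $\pi$ and $\omega$.

\begin{theorem}\label{T3.2}
Grant Assumption~\ref{A3.1} and \eqref{E-C}, and suppose that $\lambda_*>0$.
Then, for every admissible $\Phi_0$ and every compact set $K$,
\begin{equation*}
\max_{x\in K}\,\bigl|\Phi(t,x)-\lambda_*\Psi(x)\bigr|\xrightarrow[t\to\infty]{}0\,.
\end{equation*}
In particular $\Phi(t,0)\to\lambda_*$. Under \eqref{E-Cb} the error is $O(t^{-\beta})$.
\end{theorem}

\begin{proof}
By \eqref{E-N}, $\Phi(1+\cdot,\cdot)$ is the RVI started from $\Phi(1,\cdot)$.
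So we may again assume that $\Phi_0>0$, and we keep the notation of the last proof.
Let $t\in[n,n+1]$. For $0\le k\le n$ and $s\in[n-k,n-k+1]$, we have
$(1-\eps_{n-k})M_n\le h(s,0)\le M_{n-k}$.
Since $\overline\Phi(s,0)=h(s,0)$, it follows from \eqref{E-N} and \eqref{EL2.1A} that
\begin{equation*}
\Bigl|\frac{\lambda_*\cN(t)}{M_n}-1\Bigr|\le C\E^{-\lambda_*n}\omega_n
+C\sum_{k=0}^n\E^{-\lambda_*k}\,\omega_k\,\bigl(1\wedge(k+1)\eps_{n-k}\bigr)\,.
\end{equation*}
As $\delta_k\to0$, we have $\omega_k=\E^{o(k)}$. So by \eqref{E-sum} the right-hand side
tends to zero, and it is $O(n^{-\beta})$ under \eqref{E-Cb}.
Since $\Phi=\Psi h/\cN$, the theorem now follows from \eqref{ET3.1C}.
\end{proof}

\subsection{Results under exponential ergodicity for one strategy}

Write $\lambda(c)$ for the generalized principal eigenvalue of $\cG$. This is the
infimum of those $\lambda$ for which $\cG\phi\le\lambda\phi$ has a positive solution in
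$\mathcal W^{2,d}_{\mathrm{loc}}(\Rd)$.

\begin{theorem}\label{T3.3}
Grant Assumption~\ref{A3.1}, and suppose the following.
\begin{enumerate}
\item[\textup{(i)}]
$\lambda(c+f)>\lambda_*$ for every nonzero, nonnegative $f\in C_c(\Rd)$.
\item[\textup{(ii)}]
For one selector $v^*$, there are a ball $B$, a constant $\rho>0$, and a positive
function $\cV$, lying in $\mathcal W^{2,r}_{\mathrm{loc}}(\Rd)$ for all $r<\infty$,
such that $\cG^*\cV\le(\lambda_*-\rho)\cV+C\,\Ind_B$ a.e.
\end{enumerate}
Then a multiple of $\cV$ dominates $\Psi$, and \eqref{E-C} holds.
Hence, if $\lambda_*>0$, the RVI converges to $\lambda_*\Psi$, uniformly on compact sets,
from every continuous $\Phi_0\not\equiv0$ with $0\le\Phi_0\le C\cV$.
\end{theorem}

\begin{proof}
Take a nonzero $\chi\in C_c^\infty(B)$ with $\chi\ge0$. Let $\phi$ be the minimal
solution of $\partial_t\phi=\cH\phi+\chi(1-\phi)$ in $\Rd$ with $\phi(0,\cdot)=0$.
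By comparison, $0\le\phi\le1$, and $\phi$ is nondecreasing in $t$.
Comparison outside $\bar B$ gives $\phi\le q$.
The limit $\phi_\infty$ as $t\to\infty$ solves $\cH\phi_\infty+\chi(1-\phi_\infty)=0$,
and is positive by the strong maximum principle. Hence
\begin{equation*}
(\cG+f)(\Psi\phi_\infty)=\lambda_*\Psi\phi_\infty\,,\qquad
f\df\chi\,\frac{1-\phi_\infty}{\phi_\infty}\ge0\,.
\end{equation*}
By (i), $f=0$. So $\phi_\infty$ attains the value $1$, and the strong maximum principle
gives $\phi_\infty\equiv1$. Thus $q(t,\cdot)\uparrow1$, and $\delta(t)\to0$ by Dini's
theorem.

Scale $\cV$ so that $p_0=\cV/\Psi\ge1$ on $\bar B$. By comparison $q\le p_0$, and hence
$p_0\ge1$ everywhere. By (ii) and comparison, $p(t,\cdot)\le\E^{-\rho t}p_0$.
Since $\omega(t)=\E^{o(t)}$, \eqref{E-C} follows.
\end{proof}

\begin{remark}
Consider a control problem with $\lambda_*=\lambda(c)$, with $c$ bounded below, and
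with coefficients of affine growth. Condition (i) is strict monotonicity on the right,
the hypothesis of \cite[Theorem~3.1\,(e)]{AB}.
Condition (ii) holds if the ground state diffusion under $v^*$ is exponentially ergodic
in the sense of \cite{ABS}. Indeed, by \cite[Theorem~2.1]{ABS} this is equivalent to
the existence of a continuous $f\ge0$, vanishing at infinity, such that subtracting
$f$ strictly lowers the principal eigenvalue of $\cG^*$.
A positive principal eigenfunction of $\cG^*-f$ then serves as $\cV$.
\end{remark}

In the following example the RVI converges although the VI vanishes.

\begin{example}\label{Ex}
Let $d=1$, $\sigma=1$, $\UU=[0,1]$, $\psi(x)\df(1+x^2)^{3/4}-1$, and
\begin{equation*}
b(x,u)\df-\psi'(x)-(1-u)\tanh x\,,\qquad
c(x,u)\df1-\tfrac12\psi''(x)+\tfrac12\psi'(x)^2+(1-u)\,\psi'(x)\tanh x\,.
\end{equation*}
This near-monotone model satisfies the growth conditions of
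\cite[Assumption~3.1]{AB} with $\theta=\frac12$.
For $\Psi=\E^\psi$ and $\lambda_*=1$, a computation gives
\begin{equation*}
\cH f=\tfrac12f''+\min_{u\in[0,1]}\,\bigl[-(1-u)\,f'\tanh x\bigr]\,.
\end{equation*}
Every ground state diffusion is recurrent, so $\lambda_*=\lambda(c)$.
Take $v^*\equiv0$, $B=(-1,1)$, and $p_0=\cosh x$.
Then $\cH^*p_0=(\frac12-\tanh^2x)\,p_0$, and $\tanh^21>\frac12$. So the ground state
diffusion under $v^*$ is exponentially ergodic, and $\pi$ decays exponentially.

The probability that a Brownian motion started at $x$ reaches $\bar B$ by time $t$
decreases in $|x|$, and therefore solves $\partial_tq=\cH q$ outside $\bar B$.
As $\cH$ has bounded coefficients, this probability equals $q$.
Thus $\delta(t)=O(t^{-1/2})$. By Theorem~\ref{T3.2}, the RVI started from
$\Phi_0\equiv1$ converges to $\Psi$ at the rate $O(t^{-1/2})$.
On the other hand, $\cH f\le\frac12f''$. So $\overline\Phi/\Psi$ lies below the solution
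of the heat equation with the integrable initial datum $1/\Psi$, and
$\overline\Phi(t,x)\to0$ for every $x$.
\end{example}

\subsection{The blanket and the structural hypotheses}\label{S3.5}

We close by verifying \eqref{E-C} under the two hypotheses for global convergence
considered in \cite{AB}. Here $\WW$ is a singleton.

The hypotheses of \cite[Theorem~3.4]{AB} include $c\ge0$ and
$\langle b(x,u),x\rangle^++\trace a(x)\le C(1+|x|^2)$. They provide a function $\cV\ge1$ in
$C^2(\Rd)$ such that, for some $\alpha\in(0,1)$, some $\rho>0$, and some ball $B$,
\begin{equation}\label{E-blanket}
\Lg_u\cV\le-\bigl(\alpha^{-1}c(\cdot,u)+\rho\bigr)\cV
\quad\text{outside }B\,,\quad\forall\,u\in\UU\,.
\end{equation}
In this setting $\lambda_*\ge0$ and, after increasing $\alpha<1$ if necessary,
$\Psi\le C\cV^\alpha$ \cite[Section~3.4]{AB}.

\begin{proposition}
Under the hypotheses of \cite[Theorem~3.4]{AB} on the model, $\delta$ and $\pi$ decay
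exponentially. So the conclusion of that theorem holds for all admissible $\Phi_0$,
without a positive lower bound.
\end{proposition}

\begin{proof}
Scale $\cV$ so that $\cV\ge\Psi$. By comparison, $p(t,\cdot)\le\E^{-\rho t}p_0$.
For large $C$, the function $g\df\E^{Ct}(1+|x|^2)$ satisfies $\partial_tg\ge\Lg_ug$.
By \eqref{E-blanket} and the concavity of the geometric mean,
$Y\df\cV^\alpha g^{1-\alpha}$ satisfies $\partial_tY\ge\Lg_uY+c(\cdot,u)Y$ outside $B$,
for all $u$. So, for each $\epsilon>0$, $\Psi-\E^{-\rho t}\cV-\epsilon Y$ is a subsolution
of \eqref{E-VI} there. It is nonpositive at $t=0$ and for large $|x|$, and it is at most
$\Psi$ on $\partial B$. Hence it lies below $\Psi q$.
Letting $\epsilon\downarrow0$ gives $1-q(t,\cdot)\le\E^{-\rho t}p_0$.
Now apply Theorem~\ref{T3.1}.
\end{proof}

With $\psi\df\log\Psi$, the structural inequality of \cite[Remark~3.3]{AB} is
\begin{equation}\label{E-struct}
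\min_{u\in\UU}c(\cdot,u)-\tfrac12\,|\sigma^{\mathsf T}\nabla\psi|^2
\ge\theta_1\psi-\theta_2\,,\qquad\theta_1>0\,.
\end{equation}

\begin{proposition}
Grant Assumption~\ref{A3.1} and \eqref{E-struct}. Suppose that $a$ is bounded and
uniformly elliptic, that $\min_uc(\cdot,u)$ and $\psi$ are inf-compact, and that
$\langle b(x,u),x\rangle^++|\nabla\psi(x)|\le C(1+|x|)$.
Then \eqref{E-C} holds for a large ball $B$, with $p_0=1+\psi-\inf\psi$.
\end{proposition}

\begin{proof}
Write $\cH f=\min_u[\widetilde\Lg_uf+r_uf]$, where
$\widetilde\Lg_u\df\Lg_u+\langle a\nabla\psi,\nabla\rangle$ and
$r_u\df\Psi^{-1}\Lg_u\Psi+c(\cdot,u)-\lambda_*\ge0$.
Let $\rho\df\theta_1/2$. By \eqref{E-struct}, outside a large ball $B$,
\begin{equation}\label{EP3.2A}
\widetilde\Lg_up_0=r_u+\lambda_*-c(\cdot,u)+\tfrac12\,|\sigma^{\mathsf T}\nabla\psi|^2
\le r_u-\rho\,p_0\,.
\end{equation}
Since $r_{v^*}=0$, \eqref{E-V} holds and $\pi$ decays exponentially.
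It remains to show that $q_\infty\df\lim_{t\to\infty}q(t,\cdot)$ equals $1$.
This function is positive and continuous, and $\cH q_\infty=0$ outside $\bar B$.

Let $\zeta\in C^2(\mathbb R)$ be nonincreasing, equal to $1$ on $(-\infty,0]$, and equal
to $(1-s)_+^3$ for $s\ge\frac12$. Put $g(x)\df\zeta(|x|-k)$, with $k\ge1$.
Near the edge of the support of $g$, the term of $\Lg_ug$ containing $\zeta''$
dominates the negative terms. So $\Lg_ug\ge-C_1g$, with $C_1$ independent of $k$ and $u$.
We take $B$ so large that also $c-\lambda_*>C_1$ outside $B$.
Then $\cG g>\lambda_*g$ at the points outside $B$ where $g>0$. Hence the maximum of
$g/(\Psi q_\infty)$ over $\Rd\setminus B$ is attained on $\partial B$.
Letting $k\to\infty$, we get $\Psi q_\infty\ge\inf\Psi$, so $q_\infty\ge\E^{-p_0}$.

By \eqref{EP3.2A}, $Y\df\exp(-\E^{-\rho t}p_0)$ satisfies
$\partial_tY\le\widetilde\Lg_uY+r_uY$ outside $B$, for all $u$ and $t\ge0$.
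Therefore $z\df q_\infty/Y\ge0$ satisfies
\begin{equation*}
\partial_tz\ge\min_{u\in\UU}\Lg_uz+(1-\E^{-\rho t})\langle a\nabla\psi,\nabla z\rangle
\quad\text{outside }\bar B\,,
\end{equation*}
and $z\ge1$ at $t=0$ and on $\partial B$.
For large $C$ and any $\epsilon>0$, the function $1-\epsilon\E^{Ct}(1+|x|^2)$ satisfies
the reverse inequality and is negative for large $|x|$. So it lies below $z$, and
$z\ge1$. Thus $q_\infty\ge Y(t,\cdot)$ for all $t$, which gives $q_\infty=1$.
By Dini's theorem, $\delta(t)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP}
S.~R. Anugu and G.~Pang, \emph{Exponential rate of convergence of relative value
iteration algorithms for ergodic controls of diffusions}, arXiv:2606.31431 (2026).

\bibitem{APS}
S.~R. Anugu, G.~Pang, and N.~G. Sassone, \emph{Jacobi-like relative value iteration
algorithms for ergodic risk-sensitive control of Markov chains}, arXiv:2607.06863 (2026).

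\bibitem{ABS}
A.~Arapostathis, A.~Biswas, and S.~Saha, \emph{Strict monotonicity of principal
eigenvalues of elliptic operators in $\mathbb R^d$ and risk-sensitive control},
J. Math. Pures Appl. \textbf{124} (2019), 169--219.

\bibitem{AB}
A.~Arapostathis and V.~S. Borkar, \emph{On the relative value iteration with a
risk-sensitive criterion}, arXiv:1912.08758 (2019).

\bibitem{BR}
N.~B\"auerle and U.~Rieder, \emph{Zero-sum risk-sensitive stochastic games},
Stochastic Process. Appl. \textbf{127} (2017), 622--642.

\bibitem{BHP}
T.~Bielecki, D.~Hern\'andez-Hern\'andez, and S.~R. Pliska, \emph{Risk sensitive control
of finite state Markov chains in discrete time, with applications to portfolio
management}, Math. Methods Oper. Res. \textbf{50} (1999), 167--188.

\bibitem{BS}
A.~Biswas and S.~Saha, \emph{Zero-sum stochastic differential games with risk-sensitive
cost}, Appl. Math. Optim. \textbf{81} (2020), 113--140.

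\bibitem{BM}
V.~S. Borkar and S.~P. Meyn, \emph{Risk-sensitive optimal control for Markov decision
processes with monotone cost}, Math. Oper. Res. \textbf{27} (2002), 192--209.

\bibitem{CM}
R.~Cavazos-Cadena and R.~Montes-de-Oca, \emph{The value iteration algorithm in
risk-sensitive average Markov decision chains with finite state space},
Math. Oper. Res. \textbf{28} (2003), 752--776.

\bibitem{Chung}
K.~L. Chung, \emph{Markov chains with stationary transition probabilities}, 2nd ed.,
Springer, 1967.

\bibitem{HAP}
H.~Hmedi, A.~Arapostathis, and G.~Pang, \emph{On the global convergence of relative
value iteration for infinite-horizon risk-sensitive control of diffusions},
Systems Control Lett. \textbf{171} (2023), 105413.

\bibitem{KS}
N.~V. Krylov and M.~V. Safonov, \emph{A certain property of solutions of parabolic
equations with measurable coefficients}, Math. USSR-Izv. \textbf{16} (1981), 151--164.

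\bibitem{Lieb}
G.~M. Lieberman, \emph{Second order parabolic differential equations},
World Scientific, 1996.

\bibitem{Num}
E.~Nummelin, \emph{General irreducible Markov chains and non-negative operators},
Cambridge University Press, 1984.

\bibitem{Orey}
S.~Orey, \emph{Strong ratio limit property}, Bull. Amer. Math. Soc. \textbf{67} (1961),
571--574.

\bibitem{Pin}
Y.~Pinchover, \emph{Large time behavior of the heat kernel}, J. Funct. Anal.
\textbf{206} (2004), 191--209.

\bibitem{SOS}
Y.~Shen, K.~Obermayer, and W.~Stannat, \emph{On average risk-sensitive Markov control
processes}, arXiv:1403.3321 (2014).

\end{thebibliography}

\end{document}
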